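\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}

\title{On the exact boosting rate of top-down decision tree learning\\ for multiclass classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many splits the top-down procedure behind the LOMtree algorithm needs, in the worst case, to bring the Shannon entropy, the Gini-entropy or the modified Gini-entropy of a $k$-class tree within $\alpha$ of its minimum. The bounds of Choromanska, Choromanski and Bojarski for these criteria have exponents of order $\ln k$, $k$ and $k^{3/2}$. We show that one exponent governs all three. For every fixed advantage $\gamma\in(0,1/2)$, the number of splits is $R^{(\kappa(\gamma)+o(1))\ln k}$ as $k,R\to\infty$, where $R$ is respectively $(\ln k)/\alpha$, $1/\alpha$ and $k/\alpha^2$, and $\kappa(\gamma)\le(\ln 2)/(4\gamma^2)$ is explicit. We use a relaxed weak hypothesis assumption which, unlike the original one, can hold at nearly pure nodes. The lower bound applies even when every split is perfectly balanced and maximizes the objective exactly. Under the original assumption we obtain a bound that does not depend on $\alpha$, and whose exponent is also optimal.
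\end{abstract}

\noindent\textbf{Keywords:} multiclass classification, decision trees, boosting, mutual information, lower bounds

\section{Introduction}

This paper concerns classification with a very large number $k$ of classes, where a decision tree can predict without scoring every class. The LOMtree algorithm of \citet{CL15} grows such a tree from the top down. In each node it maximizes an objective $J$ that rewards balanced and pure splits and that can be optimized online. \citet{CCB16} studied this procedure as a boosting algorithm. Assuming that each split is weakly balanced and has $J\ge2\gamma$, they showed that the Shannon entropy, the Gini-entropy and the modified Gini-entropy (with parameter $\C>2$) are at most $\alpha$ after, respectively,
\begin{equation}
\Big(\frac{2\ln k}{\alpha}\Big)^{\frac{4\ln2\,(1-\gamma)^2}{\gamma^2}\ln k},\qquad
\Big(\frac{2(1-1/k)}{\alpha}\Big)^{\Theta(k/\gamma^2)},\qquad
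\Big(\frac{2\sqrt{k\C-1}}{\alpha}\Big)^{\Theta_\C(k^{3/2}/\gamma^2)}
\label{eq:old}
\end{equation}
splits. They traced the differences between these bounds to the strong concavity of the criteria, suggested that the third bound might be loose, and left the range $\C\in[1,2]$ for future work. Our aim is to find the true rates.

The view of tree growing as boosting is due to \citet{KM99}, for two classes. \citet{TM03} treated many classes under the assumption that each split decreases a generalized entropy by a constant factor. Bounds of the first type in \eqref{eq:old} go back to \citet{CL15}, and were carried over to trees of larger arity by \citet{JCS17} and to multi-label problems by \citet{MC20}. The other closely related result is that of \citet{DKLM17}, who assume an additive decrease of the entropy. Combined with Pinsker's inequality, their argument bounds the entropy after $t$ splits by $\ln k-2\gamma^2\ln t$ when the heaviest leaf is always split with $J\ge2\gamma$. This improves on \eqref{eq:old}, but it also shows that the assumption must fail after about $k^{1/(2\gamma^2)}$ splits. We know of no lower bound that matches any of these guarantees for the objective $J$.

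We make two contributions. Under the original assumption, we replace the coefficient $2\gamma^2$ by the capacity, in bits, of the binary symmetric channel with crossover probability $1/2-\gamma$, and we prove that this is optimal. Our main results then ask only that $J$ be at least $2\gamma$ times the classification error of the node, a requirement that remains feasible however large the tree grows. Under this weaker assumption we give explicit bounds with exponent $O(\gamma^{-2}\ln k)$ for all three criteria and all $\C\ge1$, and we identify the best leading constant in the exponent for every $\gamma<1/2$. As in \citet{CCB16}, the analysis concerns the idealized procedure that works with exact node distributions.

Several ingredients come from earlier work. We use an inequality of \citet{Hall13}, and the square-root contraction of \citet{KM99}. Entropy was used by \citet{Ney13} to bound the expected $l_1$-variation of a martingale of probability vectors; we need a sharp exponential moment for the number of its large steps. The elementary split in our lower bounds is a variant of the median rule of \citet{Hor63}, and controlling it along every path is in the spirit of adaptive covering codes \citep{CE10}. Section~\ref{sec:obj} develops the properties of the objective, Section~\ref{sec:main} states and proves the main theorems, and Section~\ref{sec:con} concludes.

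\section{Objective function and its information-theoretic properties}
\label{sec:obj}

This section recalls the objective and relates it to the information that a tree gathers about the label.

\subsection{Objective function}

A random example $x$ has a label $Y\in\{1,\dots,k\}$, where $k\ge2$. Each internal node $v$ of a finite binary tree holds a hypothesis $h_v$ from a class $\Hc$ of $\{-1,1\}$-valued functions. The example goes right if $h_v(x)=1$, and $Z_v\in\{0,1\}$ is the indicator of this event. We identify a node with the event that it is reached, and ignore nodes of probability zero. The \emph{weight}, \emph{label distribution}, \emph{balancing factor} and \emph{error} of $v$ are
\[
w_v=P(v),\qquad \pi_{v,i}=P(Y=i\mid v),\qquad \beta_v=P(Z_v=1\mid v),\qquad \epsilon_v=1-\max_i\pi_{v,i}.
\]
The node is \emph{pure} if $\epsilon_v=0$. For a discrete variable $A$ and a $\{0,1\}$-valued variable $Z$ put
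\[
J(A;Z)=2\sum_aP(A=a)\,\big|P(Z=1\mid A=a)-P(Z=1)\big|\in[0,1].
\]
The objective of \citet{CL15} at the node $v$ is $J_v=J(Y;Z_v\mid v)$. Here and below, conditioning on an event means computing under the conditional distribution. Entropy $H$ and mutual information $I$ are in nats. For any event $\mathcal E$ the chain rule gives
\begin{equation}
\sum_{v\text{ internal}}P(v\mid\mathcal E)\,I(A;Z_v\mid v,\mathcal E)=I(A;\text{leaf}\mid\mathcal E)\le H(A\mid\mathcal E).
\label{eq:chain}
\end{equation}

\subsection{Information-theoretic properties of the objective function}

Three functions appear throughout the paper:
\[
\I(r)=\frac{(1+r)\ln(1+r)+(1-r)\ln(1-r)}2,\qquad
g(\theta)=\frac{\ln\cosh\theta}{\theta},\qquad
\Lambda(r)=\int_0^rg^{-1}(u)\,du.
\]
The function $\I$ is the convex conjugate of $\ln\cosh$, and $\I(r)\ge r^2/2$. The function $g$ increases strictly from $0$ to $1$ on $(0,\infty)$, so $\Lambda$ is continuous on $[0,1)$. Since $g(\theta)\le\theta/2$ and $g(\theta)\sim\theta/2$ at zero, we have $\Lambda(r)\ge r^2$ and $\Lambda(r)\sim r^2$ at zero. Integration by parts gives
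\begin{equation}
\Lambda(r)=r\theta-\int_0^\theta g(u)\,du\qquad\text{when }g(\theta)=r.
\label{eq:young}
\end{equation}

The first lemma says how much information a single split reveals. It is due to \citet{Hall13} for two-valued variables, and we include a short proof.

\begin{lemma}
\label{lem:hall}
We have $I(A;Z)\ge\I(J(A;Z))$. Consequently $J(A;Z)^2\le2I(A;Z)$, and $J(A;Z)\le I(A;Z)/\theta+g(\theta)$ for every $\theta>0$.
\end{lemma}

By Lemma~\ref{lem:hall} and \eqref{eq:chain}, an example meets on average at most $\ln k/\I(r)$ nodes with objective at least $r$. The rate of boosting depends on the tail of this number. The next lemma, which is the core of the upper bounds, shows that the tail is governed by $\Lambda$.

\begin{lemma}
\label{lem:moment}
Let $0<r'<r<1$ and $z=1+\Lambda(r')/\ln k$. Let $N$ be the number of internal nodes with $J_v\ge r$ on the path of a random example. If $k$ is large enough in terms of $r$ and $r'$, then in every tree
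\[
\E z^N\le\frac{2r}{r-r'}.
\]
\end{lemma}

For the lower bounds we need splits that have a large objective and yet keep the label distribution spread out in \emph{both} children. For $s>0$ and a probability vector $\bm q$ let
\[
Q_s(\bm q)=\sum_iq_i^{1+s},\qquad \psi_s(r)=\frac{(1+r)^{1+s}+(1-r)^{1+s}}2.
\]
The function $\psi_s$ is increasing on $[0,1]$, and $s^{-1}\ln\psi_s(r)\to\I(r)$ as $s\to0$.

\begin{lemma}
\label{lem:slow}
For every $\bm q$ and $s>0$ there are numbers $\sigma_i\in[-1,1]$ with $\sum_iq_i\sigma_i=0$ and $\sum_iq_i|\sigma_i|\ge1-2\max_iq_i$ such that, for all $r\in[0,1]$, both probability vectors $q_i^\pm=q_i(1\pm r\sigma_i)$ satisfy $Q_s(\bm q^\pm)\le\psi_s(r)Q_s(\bm q)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hall}]
Let $S$ be the indicator of $P(Z=1\mid A)>P(Z=1)$. Then $J(A;Z)=4\,\mathrm{Cov}(S,Z)$ and $I(A;Z)\ge I(S;Z)$. Keep the marginals of $S$ and $Z$ fixed, and let their covariance $c$ grow from $0$ to $J(A;Z)/4$. In terms of the joint probabilities put $a=\sqrt{p_{00}p_{11}}$ and $b=\sqrt{p_{01}p_{10}}$. Then $a^2-b^2=c$ and $a+b\le1/2$, so
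\[
\frac{d}{dc}I(S;Z)=2\ln\frac ab=4\artanh\frac{c}{(a+b)^2}\ge4\artanh(4c)=\frac d{dc}\I(4c).
\]
Integrating proves the first claim. The others follow from $\I(r)\ge r^2/2$ and $\I(r)\ge\theta r-\ln\cosh\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
The idea is to condition on the final value of $N$. For each such value the path reveals at most $\ln k$ nats about the label, while $N$ itself has entropy only $O(\ln\ln k)$.

Call an internal node \emph{good} if $J_v\ge r$. Sums over $v$ in this proof run over good nodes. Let $n(v)$ be the number of good nodes on the path to $v$, including $v$. The good nodes with $n(v)=n$ partition the event $\{N\ge n\}$. Put
\[
W=\E z^N,\qquad b=z-1,\qquad \mu_n=z^n-z^{n-1}=bz^{n-1},\qquad \theta=g^{-1}(r').
\]
By the triangle inequality,
\[
J(Y;Z)\le J((Y,N);Z)\le\sum_mP(N=m)\,J(Y;Z\mid N=m)+J(N;Z).
\]
Apply this at a good node $v$ with $n(v)=n$, and use Lemma~\ref{lem:hall} with parameter $\theta z^{n-1-m}$ in the $m$th term:
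\begin{equation}
r\le\sum_{m\ge n}P(N=m\mid v)\left[\frac{I(Y;Z_v\mid v,N=m)}{\theta z^{n-1-m}}+g(\theta z^{n-1-m})\right]+J(N;Z_v\mid v).
\label{eq:node}
\end{equation}
We multiply by $\mu_{n(v)}w_v$ and sum over $v$. Since $\sum_v\mu_{n(v)}w_v=\sum_{n\ge1}\mu_nP(N\ge n)=W-1$, the left side becomes $r(W-1)$. There are three contributions on the right.

By \eqref{eq:chain}, the information terms contribute
\[
\sum_mP(N=m)\frac{bz^m}{\theta}\sum_vP(v\mid N=m)\,I(Y;Z_v\mid v,N=m)\le\frac{Wb\ln k}{\theta}=\frac{W\Lambda(r')}{\theta}.
\]
The terms with $g$ contribute
\[
\sum_mP(N=m)\frac{z^m}{\theta}\sum_{n=1}^m\big(\theta z^{n-m}-\theta z^{n-1-m}\big)\,g(\theta z^{n-1-m})\le\frac W\theta\int_0^\theta g(u)\,du,
\]
because the inner sum is a lower Riemann sum. By \eqref{eq:young}, these two bounds add up to $r'W$.

For the last contribution let $u$ be a good node. Given $u$, the positive integer $N-n(u)+1$ has mean at most $2\ln k/r^2$, by Lemma~\ref{lem:hall} and \eqref{eq:chain}. A positive integer variable with mean $\mu$ has entropy at most $\ln(e\mu)$, so $H(N\mid u)\le h:=\ln(2e\ln k/r^2)$. Applying \eqref{eq:chain} below each good $u$ with $n(u)=j$ gives
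\[
\sum_{v:\,n(v)\ge j}w_v\,I(N;Z_v\mid v)\le h\,P(N\ge j).
\]
Multiply this by $1$ for $j=1$ and by $z^{j-1}-z^{j-2}$ for $j\ge2$, and sum over $j$. The result is $\sum_vz^{n(v)-1}w_vI(N;Z_v\mid v)\le hW$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:hall} now give
\[
\sum_v\mu_{n(v)}w_v\,J(N;Z_v\mid v)\le\sqrt{(W-1)\cdot2bhW}\le W\sqrt{2bh}.
\]
Altogether $r(W-1)\le W(r'+\sqrt{2bh})$. Since $bh\to0$ as $k\to\infty$, for large $k$ we have $\sqrt{2bh}\le(r-r')/2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $\bm\sigma$ be a vertex of the nonempty polytope defined by $|\sigma_i|\le1$ and $\sum_iq_i\sigma_i=\sum_iq_i^{1+s}\sigma_i=0$. There are two equations, so all but at most two entries of $\bm\sigma$ are $\pm1$. This gives the bound on $\sum_iq_i|\sigma_i|$. By convexity,
\[
(1\pm r\sigma_i)^{1+s}\le\frac{1\pm\sigma_i}2(1+r)^{1+s}+\frac{1\mp\sigma_i}2(1-r)^{1+s}.
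\]
Multiply by $q_i^{1+s}$ and sum over $i$. The terms linear in $\bm\sigma$ vanish.
\end{proof}

\section{Main theoretical results}
\label{sec:main}

The tree starts as a single leaf. In each step the procedure splits a leaf that is at least as heavy as every impure leaf. This covers the rule of \citet{CCB16}, which always takes a heaviest leaf, as well as the variant that passes over pure leaves. Let $\mathcal L$ be the set of leaves after $t$ splits. The classification error of the tree is $E_t=\sum_{l\in\mathcal L}w_l\epsilon_l$. The three criteria are $G_t^\bullet=\sum_{l\in\mathcal L}w_l\tilde G^\bullet(\bm\pi_l)$ for $\bullet\in\{e,g,m\}$, where
\begin{itemize}
\item $\tilde G^e(\bm\pi)=\sum_i\pi_i\ln(1/\pi_i)$ is the entropy,
\item $\tilde G^g(\bm\pi)=\sum_i\pi_i(1-\pi_i)$ is the Gini-entropy,
\item $\tilde G^m(\bm\pi)=\sum_i\sqrt{\pi_i(\C-\pi_i)}$ is the modified Gini-entropy, for any constant $\C\ge1$.
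\end{itemize}
These functions are concave, so no split increases a criterion. Their minima are $0$, $0$ and $\sqrt{\C-1}$, and we measure each criterion from its minimum.

\begin{definition}[Weak hypothesis assumptions]
\label{def:wha}
Let $\gamma\in(0,1/2]$. A run of the procedure satisfies the \emph{Weak Hypothesis Assumption} if every node $v$ that it splits has $\gamma\le\beta_v\le1-\gamma$ and $J_v\ge2\gamma$. It satisfies the \emph{Relative Weak Hypothesis Assumption} if every such node has
\[
\gamma\le\beta_v\le1-\gamma\qquad\text{and}\qquad J_v\ge2\gamma\,\epsilon_v.
\]
\end{definition}

The first assumption is what the proofs of \citet{CL15} and \citet{CCB16} use, and it implies the second. It cannot hold at a nearly pure node. Indeed, for some set $S$ of labels, $J_v$ is four times the covariance of $Z_v$ with the indicator of $S$, so $J_v\le4\pi_v(S)(1-\pi_v(S))\le4\epsilon_v$.

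In contrast, the relative condition on $J_v$ follows from ordinary binary weak learning. Suppose that for every $S$ and every distribution some $h\in\Hc$ predicts whether $Y\in S$ with error at most $1/2-\gamma$. Averaging over a uniformly random $S$ shows that some $S$ has $4\pi_v(S)(1-\pi_v(S))\ge1-\sum_i\pi_{v,i}^2\ge\epsilon_v$. At an impure node, take the weak hypothesis for the distribution that gives $S$ and its complement equal mass. Its probabilities of going right on $S$ and off $S$ differ by at least $2\gamma$, so its objective at $v$ is at least $2\gamma\epsilon_v$. We keep the balance condition only to control the order in which leaves are split.

We state three theorems. The first settles the original assumption. Let $c_\gamma=\I(2\gamma)/\ln2$, which is the channel capacity mentioned in the introduction. Note that $c_\gamma\ge2\gamma^2/\ln2$.

\begin{theorem}
\label{thm:abs}
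If a heaviest leaf is always split and the Weak Hypothesis Assumption holds for $t$ splits, then
\[
G_t^e\le\ln k-c_\gamma\ln\big(\gamma(t+1)\big),\qquad\text{and hence}\qquad t<k^{1/c_\gamma}/\gamma.
\]
Conversely, let $\gamma<1/2$ and $\delta\in(0,1)$. For all large $k$ there is such a run with $t\ge k^{(1-\delta)/c_\gamma}$ and $E_t\ge1-\delta$.
\end{theorem}

For any target $\alpha\le\ln k$, the first bound in \eqref{eq:old} asks for at least $k^{(\ln2)^2/\gamma^2}$ splits, whereas $1/c_\gamma\le\ln2/(2\gamma^2)$. So for large $k$ the original assumption fails before that bound takes effect. This is the reason for the relative assumption, under which the other two theorems hold.

\begin{theorem}
\label{thm:explicit}
Under the Relative Weak Hypothesis Assumption, for all $k\ge2$ and $\epsilon\in(0,1]$, we have $E_t\le\epsilon$ whenever
\[
t\ge\Big(\frac4\epsilon\Big)^{\frac{\ln2}{\gamma^2}\left(\sqrt{\ln k}+3\right)^2}.
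\]
This number of splits gives $G_t^e\le\alpha$, $G_t^g\le\alpha$ or $G_t^m\le\sqrt{\C-1}+\alpha$ if we take, respectively,
\begin{equation}
\epsilon=\frac{\alpha}{2\ln(ek/\alpha)}\quad(\alpha\le\ln k),\qquad
\epsilon=\frac\alpha2\quad(\alpha\le1),\qquad
\epsilon=\frac{\alpha^2}{4\C k}\quad(\alpha\le\sqrt k).
\label{eq:targets}
\end{equation}
\end{theorem}

For $\alpha>0$ let $T^\bullet(k,\gamma,\alpha)$ be the least $t$ such that $G_t^\bullet$ is within $\alpha$ of its minimum in every run of $t$ splits that satisfies the relative assumption. The runs range over all hypothesis classes and all distributions with $k$ labels.

\begin{theorem}
\label{thm:sharp}
Fix $\gamma\in(0,1/2)$ and $\C\ge1$, and let
\[
\kappa(\gamma)=\frac{\ln2}{\Lambda(2\gamma)},\qquad R^e=\frac{\ln k}{\alpha},\qquad R^g=\frac1\alpha,\qquad R^m=\frac{k}{\alpha^2}.
\]
For each $\bullet\in\{e,g,m\}$,
\[
\ln T^\bullet(k,\gamma,\alpha)=\big(\kappa(\gamma)+o(1)\big)\,\ln k\,\ln R^\bullet\qquad\text{as }\min(k,R^\bullet)\to\infty.
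\]
The lower bound holds for every order of splitting the leaves, on instances where each split is perfectly balanced and is the unique maximizer of the objective over a finite class $\Hc$.
\end{theorem}

No relation between $k$ and $R^\bullet$ is required. We have $\kappa(\gamma)\le\ln2/(4\gamma^2)$, with asymptotic equality as $\gamma\to0$. For the entropy, the exponent in \eqref{eq:old} is therefore divided by at least $16(1-\gamma)^2$, and it cannot be reduced further. For the Gini-entropy, $\ln t$ drops from order $k\ln(1/\alpha)$ to order $\ln k\,\ln(1/\alpha)$; the simple comparison $G_t^g\le G_t^e$ would leave an extra term $\ln k\,\ln\ln k$. Since $E_t\le G_t^g\le2E_t$, the classification error has the same exact rate. For the modified Gini-entropy with a constant target, $\ln t$ drops from order $k^{3/2}\ln k$ to $(\kappa(\gamma)+o(1))\ln^2k$.

From now on we write $\rho=2\gamma$.

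\subsection{Properties of the entropy-based criteria and of the error}

\paragraph{Bounds on the criteria}
A small error makes every criterion small, and a group of equally likely labels keeps every criterion large.

\begin{lemma}
\label{lem:upper}
We have $G_t^e\le E_t\ln(ek/E_t)$, $G_t^g\le2E_t$ and $G_t^m\le\sqrt{\C-1}+2\sqrt{\C kE_t}$. If $E_t\le\epsilon$ with $\epsilon$ as in \eqref{eq:targets}, then the corresponding criterion is within $\alpha$ of its minimum.
\end{lemma}

\begin{proof}
The first bound follows from Fano's inequality, and the second from $\tilde G^g(\bm\pi_l)\le1-(1-\epsilon_l)^2$. In $\tilde G^m(\bm\pi_l)$ the most frequent label contributes at most $\sqrt{\C-1+\epsilon_l}\le\sqrt{\C-1}+\sqrt{\epsilon_l}$. The other labels contribute at most $\sqrt{\C k\epsilon_l}$, by Cauchy--Schwarz. Jensen's inequality over the leaves gives the third bound. The last claim needs checking only for the entropy. The function $x\ln(ek/x)$ increases on $(0,1]$, and with $y=\ln(ek/\alpha)$ we have $\epsilon\ln(ek/\epsilon)=\frac{\alpha}{2y}(y+\ln(2y))\le\alpha$.
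\end{proof}

\begin{lemma}
\label{lem:lower}
We always have $\tilde G^m(\bm\pi)\ge\sqrt{\C-1}$. If $K\ge2$ labels each have $\pi_i\ge x/K$, then
\[
\tilde G^e(\bm\pi)\ge x\ln K,\qquad \tilde G^g(\bm\pi)\ge x/2,\qquad \tilde G^m(\bm\pi)\ge\sqrt{\C-1}+\sqrt{Kx}/10.
\]
\end{lemma}

\begin{proof}
The vector $\bm\pi$ is a mixture that gives weight $x$ to the uniform distribution on those $K$ labels. Concavity gives the first two bounds. Next, $\tilde G^m(\bm\pi)-\sqrt{\C-1}=\sum_i\varphi(\pi_i)$, where
\[
\varphi(p)=\sqrt{p(\C-p)}-p\sqrt{\C-1}\ge\sqrt{p(\C-p)}\,(1-\sqrt p)\ge0.
\]
For $p\le1/2$ this gives $\varphi(p)\ge\sqrt p/5$. At least $K-1\ge K/2$ of the $K$ labels have $\pi_i\le1/2$.
\end{proof}

\paragraph{Contraction of the error}
We first record what the balance condition gives.

\begin{lemma}
\label{lem:weight}
If all splits have $\gamma\le\beta_v\le1-\gamma$, then after $t$ splits every impure leaf has weight at most $1/(\gamma(t+1))$. If a heaviest leaf is always split, this holds for every leaf.
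\end{lemma}

\begin{proof}
Let $t\ge1$, and let $w$ be the weight of the leaf in question. At each earlier step one of its ancestors was a leaf, and ancestors of impure nodes are impure. Hence every node that was split had weight at least $w$. Each of the $t+1$ leaves therefore has weight at least $\gamma w$.
\end{proof}

Under the relative assumption $J_v$ may be tiny. The next lemma deals with this by removing the most frequent label. Either the split has a large objective on the remaining labels, or it separates them from the most frequent one. In the second case the square-root argument of \citet{KM99} applies. Note that every decomposition $\bm q=(1-\beta)\bm q_0+\beta\bm q_1$ of a label distribution describes a split, whose objective is $2\beta(1-\beta)\|\bm q_0-\bm q_1\|_1$.

\begin{lemma}
\label{lem:contract}
Let $\Phi$ be a symmetric function of probability vectors on $k$ labels, with $1\le\Phi\le B$, and let $a:[0,1]\to[0,\infty)$. Suppose that every split with objective $J$ satisfies
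\begin{equation}
(1-\beta)\Phi(\bm q_0)+\beta\Phi(\bm q_1)\le e^{-a(J)}\Phi(\bm q).
\label{eq:phi}
\end{equation}
Let $s\in(0,1/2)$ and $\lambda>0$ satisfy
\begin{equation}
(1-2s)\,a(x)+\frac{s}{16}\max(\rho-x,0)^2\ge\lambda\qquad\text{for all }x\in[0,1].
\label{eq:lambda}
\end{equation}
Then under the Relative Weak Hypothesis Assumption, for $\epsilon\in(0,1]$, we have $E_t\le\epsilon$ whenever $t\ge\gamma^{-1}(2B/\epsilon)^{1+(\ln2)/\lambda}$.
\end{lemma}

\begin{proof}
For a nonnegative vector $\bm u$ let $|\bm u|$ be the sum of its entries, and let $\bm u^{(j)}$ be $\bm u$ with entry $j$ set to zero. Put $F(\bm u)=|\bm u|\,\Phi(\bm u/|\bm u|)$ and $F(\bm 0)=0$. By \eqref{eq:phi} the function $F$ is superadditive. It is nonnegative, so it is nondecreasing in each entry. Define
\[
V_j(\bm u)=|\bm u|^s\,|\bm u^{(j)}|^s\,F(\bm u^{(j)})^{1-2s},\qquad V(v)=\min_jV_j(w_v\bm\pi_v).
\]
By symmetry and monotonicity, a most frequent label attains the minimum. Also $V(v)\ge w_v\epsilon_v$, and $V\le B$ at the root.

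We claim that the children $v_0,v_1$ of a node $v$ satisfy
\begin{equation}
V(v_0)+V(v_1)\le e^{-\lambda}V(v).
\label{eq:Vstep}
\end{equation}
Both sides vanish if $v$ is pure, so suppose it is not. Let $j$ be a most frequent label at $v$. Write $\beta=\beta_v$ and $P_i=P(Z_v=1\mid v,Y=i)$. Let $\beta'$ and $J'$ be the balancing factor and the objective of the split conditionally on $Y\ne j$. Since $\pi_{v,j}(P_j-\beta)=\epsilon_v(\beta-\beta')$ and $|P_i-\beta|\le|P_i-\beta'|+|\beta-\beta'|$,
\begin{equation}
\rho\,\epsilon_v\le J_v\le\epsilon_v\big(J'+4|\beta-\beta'|\big).
\label{eq:dichotomy}
\end{equation}
We also use the standard inequality between the Hellinger affinity and the total variation distance,
\begin{equation}
\sqrt{\beta\beta'}+\sqrt{(1-\beta)(1-\beta')}\le\sqrt{1-(\beta-\beta')^2}.
\label{eq:affinity}
\end{equation}
Let $\bm u_b=w_{v_b}\bm\pi_{v_b}$ for $b=0,1$. By H\"older's inequality, followed by \eqref{eq:affinity} and \eqref{eq:phi},
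\[
\sum_bV_j(\bm u_b)\le\Big(\sum_b\sqrt{|\bm u_b|\,|\bm u_b^{(j)}|}\Big)^{2s}\Big(\sum_bF(\bm u_b^{(j)})\Big)^{1-2s}
\le e^{-s(\beta-\beta')^2-(1-2s)a(J')}\,V(v).
\]
Now \eqref{eq:dichotomy} and \eqref{eq:lambda} give \eqref{eq:Vstep}.

It follows that the nodes at depth $n$ have $\sum w_v\epsilon_v\le Be^{-\lambda n}$. Splitting does not increase the error, so the leaves at depth $n$ or more contribute at most $Be^{-\lambda n}$ to $E_t$. There are at most $2^{n-1}$ leaves of smaller depth. By Lemma~\ref{lem:weight},
\[
E_t\le Be^{-\lambda n}+\frac{2^{n-1}}{\gamma(t+1)}.
\]
For $n=\lceil\lambda^{-1}\ln(2B/\epsilon)\rceil$ and $t$ as in the statement, each term is at most $\epsilon/2$.
\end{proof}

\subsection{Proof of the main theorems: upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:abs}, upper bound]
Let $D$ be the total weight of the internal nodes. By \eqref{eq:chain} and Lemma~\ref{lem:hall}, $H(Y)-G_t^e\ge\I(\rho)D$. By the chain rule, the entropy of the random leaf is at most $D\ln2$. By Lemma~\ref{lem:weight}, it is at least $\ln(\gamma(t+1))$. These three inequalities give the bound on $G_t^e$, and $G_t^e\ge0$ gives the bound on $t$.
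\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Take $\Phi=1+\tilde G^e/\ln k$ and $B=2$. By Lemma~\ref{lem:hall}, a split decreases the average of $\Phi$ by at least $J^2/(2\ln k)$, so \eqref{eq:phi} holds with $a(x)=x^2/(4\ln k)$. Choose $2s=\sqrt8/(\sqrt{\ln k}+\sqrt8)$. The minimum of the left side of \eqref{eq:lambda} is then
\[
\lambda=\rho^2\Big(\frac{4\ln k}{1-2s}+\frac{16}s\Big)^{-1}=\frac{\gamma^2}{(\sqrt{\ln k}+\sqrt8)^2}.
\]
The exponent in the theorem exceeds $1+(\ln2)/\lambda$ by at least $(\ln2)/\gamma^2-1\ge1/\gamma-1$, and $4^{1/\gamma-1}\ge1/\gamma$. Lemmas~\ref{lem:contract} and~\ref{lem:upper} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, upper bound]
Fix $0<r'<r<\rho$, and let $z$ and $N$ be as in Lemma~\ref{lem:moment}. Define $\Phi(\bm q)$ as the supremum of $\E z^N$ over all finite trees, with arbitrary splits, whose root has label distribution $\bm q$. The function $\Phi$ is symmetric, and for large $k$ it lies between $1$ and $B=2r/(r-r')$. Attaching nearly optimal trees to the two children of a given split shows that \eqref{eq:phi} holds with $a(x)=\ln z$ for $x\ge r$ and $a(x)=0$ for $x<r$.

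Let $d=(\rho-r)^2/16$ and $s=\ln z/(d+2\ln z)$. Then $(1-2s)\ln z=sd$, so \eqref{eq:lambda} holds with $\lambda=sd$. Thus
\[
\frac1\lambda=\frac1{\ln z}+\frac2d\le\frac{\ln k}{\Lambda(r')}+1+\frac2d.
\]
Each choice in \eqref{eq:targets} has $\ln(1/\epsilon)\le(1+o(1))\ln R^\bullet$. For the entropy this follows from $1/\epsilon\le2R^e(2+\ln R^e)$, which is valid for $k\ge3$. Lemmas~\ref{lem:contract} and~\ref{lem:upper} now give
\[
\limsup\frac{\ln T^\bullet}{\ln k\,\ln R^\bullet}\le\frac{\ln2}{\Lambda(r')}.
\]
Finally let $r'$ tend to $\rho$.
\end{proof}

\subsection{Proof of the main theorems: lower bounds}

Here $\rho<1$. We describe trees by random routing. An example with \emph{bias} $b\in[-1,1]$ at a node goes right with probability $(1+b)/2$. The bias may depend on the label and on a hidden variable. If the mean bias at $v$ is zero, then $\beta_v=1/2$ and
\begin{equation}
J_v=\sum_i\big|\E[\,b\,\mathbf 1\{Y=i\}\mid v\,]\big|.
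\label{eq:bias}
\end{equation}
The following lemma turns such a tree into a learning problem on which it is the tree that is grown.

\begin{lemma}
\label{lem:realize}
Suppose that a finite, randomly routed tree has $\beta_v=1/2$ at all internal nodes, and that $w_vJ_v$ is positive and strictly decreasing along every path. Then there are a distribution of examples and a finite class $\Hc=\{h_v\}$ that produce the same joint law of label and leaf, and for which $h_v$ is the unique maximizer of the objective at $v$.
\end{lemma}

\begin{proof}
Draw a label and a path. The example $x$ has a coordinate $x_u\in\{-1,1\}$ for each internal node $u$. It is the direction taken at $u$ if the path visits $u$, and an independent fair sign otherwise. Let $h_u(x)=x_u$. (To make the label a function of $x$, append it as a coordinate that no hypothesis reads.) Consider the objective of $h_u$ at a node $v\ne u$. If $u$ is an ancestor of $v$, then $h_u$ is constant on $v$. If $u$ and $v$ are incomparable, then $h_u$ is independent of the label on $v$. In both cases the objective is zero. If $u$ is a descendant of $v$, then by \eqref{eq:bias} the objective is $w_uJ_u/w_v<J_v$.
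\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abs}, lower bound]
Choose $r\in(\rho,1)$ and $s>0$ with $(1-\delta)\ln\psi_s(r)<s\,\I(\rho)$. We build a complete tree of depth $n=\lceil(1-\delta)\ln k/\I(\rho)\rceil+1$, starting from the uniform label distribution. At a node $v$ give label $i$ the bias $r_v\sigma_i$, where $r_v\in[0,r]$ and $\bm\sigma$ comes from Lemma~\ref{lem:slow} applied to $\bm\pi_v$. Whatever the $r_v$ are, every node has $Q_s(\bm\pi_v)\le k^{-s}\psi_s(r)^n$, which tends to zero as $k\to\infty$. So $\max_i\pi_{v,i}\to0$ uniformly over the nodes. By \eqref{eq:bias}, for large $k$ we can choose $r_v$ so that $J_v=\rho$. Lemma~\ref{lem:realize} applies, and the heaviest-leaf rule grows the tree level by level. It makes $2^n-1\ge k^{(1-\delta)/c_\gamma}$ splits, and the final error tends to $1$.
\end{proof}

For Theorem~\ref{thm:sharp} we divide the examples into hidden groups of geometrically decreasing mass. At any time only a window of groups contributes to the objective, and nothing is learned about the labels in later groups. A group gives away information slowly when it enters the window and quickly just before it leaves. The rates are those that make Lemma~\ref{lem:hall} tight in \eqref{eq:node}.

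\begin{proof}[Proof of Theorem~\ref{thm:sharp}, lower bound]
\emph{Parameters.} Fix $\delta\in(0,1)$ and let $\theta=g^{-1}(\rho)$. For $j\ge0$ put
\[
\omega_j=e^{-\delta j}-e^{-\delta(j+1)},\qquad r_j=\tanh(\theta e^{-\delta j}).
\]
We compare sums with integrals, using $\I(\tanh u)=u\tanh u-\ln\cosh u$ and \eqref{eq:young}:
\begin{align}
\bar\rho:=\sum_{j\ge0}\omega_jr_j&>\int_0^1\tanh(\theta u)\,du=g(\theta)=\rho,\notag\\
\delta\sum_{j\ge0}\I(r_j)&\le\delta\ln2+\int_0^\theta\I(\tanh u)\frac{du}u=\delta\ln2+\Lambda(\rho).\label{eq:budget}
\end{align}
Choose $\xi>0$ with $2\xi<\rho$ and $\rho+5\xi<\bar\rho$. Then choose positive integers $M$ and $L$ with
\begin{equation}
e^{-\delta(M-1)}\le\xi,\qquad (1-\xi^2/4)^{L/2}\sqrt{6/\xi}\le1-e^{-\delta^2}.
\label{eq:ML}
\end{equation}
By \eqref{eq:budget} there are $s>0$ and $\chi\in(0,1)$ with $\delta\sum_{j<M}\ln\psi_s(r_j)\le s(1-\chi)(\Lambda(\rho)+\delta)$. All these constants depend only on $\gamma$ and $\delta$. Finally put
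\[
K=\Big\lfloor\frac{k-1}M\Big\rfloor,\qquad \ell=\Big\lfloor\frac{\delta\ln k}{\Lambda(\rho)+\delta}\Big\rfloor.
\]

\emph{The distribution.} Set aside one \emph{passive} label and $M$ disjoint blocks of $K$ labels each. An example has the passive label with probability $1/2$. For each $j\ge0$, with probability $\omega_j/2$ it belongs to \emph{group} $j$, and then its label is uniform on block $j\bmod M$. Let $\nu_v$ be the probability, given $v$, that the label is not passive. Thus $\nu_v\ge\epsilon_v$.

\emph{The phases.} The tree is built in phases $p=0,\dots,m-1$, each of depth $\ell+L$, where $m$ is chosen at the end. In phase $p$ the groups $p,\dots,p+M-1$ are \emph{active}. They use distinct blocks. The groups $0,\dots,p$ are \emph{old}. All other examples, including the passive ones, are \emph{young}. Phase $p$ starts only at nodes with the following two properties, which the root has for $p=0$.
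\begin{enumerate}
\item[(a)] The passive label and the groups $j\ge p$ have masses in the same proportions as at the root.
\item[(b)] The groups $j<p$ together have at most $\xi$ times the mass of group $p$.
\end{enumerate}
At each node $v$ of the phase, apply Lemma~\ref{lem:slow} to the label distribution of each active group, conditioned on $v$. This assigns a number $\sigma$ to every example of an active group. Put $\sigma=0$ for all other examples. Thus $\sigma$ has mean zero within each group. There are two kinds of steps.
\begin{itemize}
\item In each of the first $\ell$ steps, the examples of group $p+j$, for $0\le j<M$, have bias $\tau_vr_j\sigma$, where $\tau_v\in[0,1]$. All other examples have bias zero.
\item In each of the last $L$ steps, let $f$ be the probability, given $v$, of being old. Old examples have bias $\xi(1-f)+\tau_v\sigma$, and young examples have bias $-\xi f+\tau_v\sigma$, where $\tau_v\in[0,1-\xi]$.
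\end{itemize}
In both cases the mean bias is zero. A step of the first kind preserves the proportions of all groups and of the passive label. A step of the second kind preserves these proportions among the old, and also among the young.

\emph{Active groups stay spread out.} A group is uniform on its block until it becomes active, and it is active for at most $M$ phases. In a step of the first kind, $Q_s$ of the label distribution of group $p+j$ grows by a factor at most $\psi_s(r_j)$. In a step of the second kind, each label probability within a group grows by a factor at most $1+\tau_v/(1-\xi)\le2$. So, whatever the $\tau_v$ are, the label distribution $\bm q$ of an active group satisfies
\[
Q_s(\bm q)\le K^{-s}\,2^{(1+s)LM}\prod_{j<M}\psi_s(r_j)^\ell\le K^{-s}\,2^{(1+s)LM}\,k^{s(1-\chi)}.
\]
This bound does not depend on $m$, and it tends to zero as $k\to\infty$. We take $k$ so large that it forces $2\max_iq_i\le\xi$. Then $|\sigma|$ has mean at least $1-\xi$ in every active group.

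\emph{The objective.} We show that $\tau_v$ can be chosen in the interior of its range so that
\begin{equation}
J_v=\rho\,\nu_v.
\label{eq:exact}
\end{equation}
Consider a step of the first kind. By (a) and (b), group $p+j$ has conditional probability at least $(1-\xi)\omega_j\nu_v$. The objective is zero at $\tau_v=0$. At $\tau_v=1$, by \eqref{eq:bias} and \eqref{eq:ML}, it is at least
\[
(1-\xi)^2\nu_v\sum_{j<M}\omega_jr_j\ge(1-\xi)^2(\bar\rho-\xi)\nu_v\ge(\bar\rho-3\xi)\nu_v>\rho\nu_v.
\]
Now consider a step of the second kind. The part of the bias that does not involve $\sigma$ has mean absolute value $2\xi f(1-f)\le2\xi\nu_v$. So the objective is below $\rho\nu_v$ at $\tau_v=0$. Active groups make up at least a fraction $1-\xi$ of the old mass, by (b). They make up at least the same fraction of the young mass that is not passive, by (a) and \eqref{eq:ML}. So at $\tau_v=1-\xi$ the objective is at least
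\[
\big((1-\xi)^3-2\xi\big)\nu_v\ge(1-5\xi)\nu_v>\rho\nu_v.
\]
In both cases continuity gives \eqref{eq:exact}.

\emph{Passing to the next phase.} Call a node at the end of phase $p$ \emph{live} if the odds $f/(1-f)$ there are at most $\xi/6$ times their value at the start of the phase. At the start, the old mass is at most $(1+\xi)e^\delta\le6$ times the mass of group $p+1$. So a live node satisfies (a) and (b) for $p+1$, and the next phase starts there.

A step of the first kind leaves the odds unchanged. In a step of the second kind, the probabilities of going right for old and for young examples differ by $\xi/2$. Follow a young example with $\sigma=0$. Along its path, the step multiplies the expected square root of the odds by the affinity of these two routing distributions. By \eqref{eq:affinity} the affinity is at most $\sqrt{1-\xi^2/4}$. Markov's inequality and \eqref{eq:ML} show that such an example ends the phase at a live node with probability at least $e^{-\delta^2}$.

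\emph{The rest of the tree.} It remains to define the splits from the nodes that end a phase and are not live, and from those that end the last phase. At any such node $v$, and below it, choose $\bm\sigma\in[-1,1]^k$ with $\sum_i\pi_{v,i}\sigma_i=0$ and at most one entry different from $\pm1$. Then $\sum_i\pi_{v,i}|\sigma_i|\ge\epsilon_v$, so biases $\tau_v\sigma_i$ with a suitable $\tau_v\le\rho$ give $J_v=\rho\epsilon_v$. Let $n=m(\ell+L)$, and continue in this way down to depth $2^n$, so that no run of at most $2^n$ splits can leave the tree.

Every split now satisfies the Relative Weak Hypothesis Assumption. All biases lie in $(-1,1)$. Hence both $w_v\nu_v$ and $w_v\epsilon_v=\min_jP(v,\,Y\ne j)$ are positive and strictly decreasing along paths. Since $\epsilon_v\le\nu_v$, the same holds for $w_vJ_v$, and Lemma~\ref{lem:realize} applies.

\emph{Counting the splits.} Group $m+M$ is young and inactive in all $m$ phases. Let $\mu_v$ be the probability that an example belongs to this group and reaches $v$. Put $A=\omega_{m+M}e^{-\delta^2m}/4$. The live nodes at depth $n$ have $\sum_v\mu_v\ge2A$, and each of them has $\mu_v\le w_v=2^{-n}$.

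Consider any tree obtained by $t\le A2^n$ splits, in any order. Let $U$ be the set of live nodes at depth $n$ that are not among its internal nodes. Then $\sum_{v\in U}\mu_v\ge A$. Split all leaves of depth less than $n$ down to depth $n$. This increases no criterion, and it makes every $v\in U$ a leaf. At such a leaf, group $m+M$ is uniform on its block, so Lemma~\ref{lem:lower} applies with $x=\mu_v/w_v$. Moreover, by (a), the passive label has mass $\mu_v/\omega_{m+M}$ at $v$, so $w_v\ge\mu_v/\omega_{m+M}$. Therefore
\[
G_t^e\ge A\ln K,\qquad G_t^g\ge\frac A2,\qquad
G_t^m-\sqrt{\C-1}\ge\sum_{v\in U}\frac{\sqrt{Kw_v\mu_v}}{10}\ge\frac A{10}\sqrt{\frac K{\omega_{m+M}}}.
\]
Hence there is $c>0$, depending only on $\gamma$ and $\delta$, such that for large $k$ each of
\[
\frac{G_t^e}{\ln k},\qquad G_t^g,\qquad\frac{(G_t^m-\sqrt{\C-1})^2}{k}
\]
is at least $c\,e^{-(\delta+2\delta^2)m}$. A criterion misses its target if the corresponding quantity exceeds $1/R^\bullet$. This happens when the number of phases is $m=\lceil\ln(cR^\bullet)/(\delta+2\delta^2)\rceil-1$. So $\ln T^\bullet\ge\ln(A2^n)\ge m(\ell\ln2-2)-O(1)$, where the constant depends only on $\gamma$ and $\delta$. It follows that
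\[
\liminf\frac{\ln T^\bullet}{\ln k\,\ln R^\bullet}\ge\frac{\ln2}{(1+2\delta)(\Lambda(\rho)+\delta)}.
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

\section{Conclusions}
\label{sec:con}

We have found the worst-case boosting rate of top-down tree growth with the LOMtree objective when the number of classes is large. The entropy, the Gini-entropy and the modified Gini-entropy share the exponent $\kappa(\gamma)\ln k$ and differ only in the base, so the polynomial dependence on $k$ in the earlier exponents came from the method of proof. The product $\ln k\,\ln(1/\alpha)$, on the other hand, is unavoidable under the relative assumption, because the objective can stay large while a small group of examples is ignored.

Our lower bounds concern assumptions placed on the nodes of the tree, as in Definition~\ref{def:wha}. They do not rule out faster rates under stronger assumptions on $\Hc$. We have also not determined the best constants when $k$ or $R^\bullet$ stays bounded, where Theorem~\ref{thm:explicit} still applies, and we have not analyzed the effect of optimizing the objective online.

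\end{document}
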